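# Set Cover with XOS and Subadditive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwata and Nagano showed that set cover with a submodular cost can be approximated within the maximum frequency $\eta$. We determine how much of this guarantee survives for two larger classes of monotone costs, the XOS (fractionally subadditive) functions and the subadditive functions. Let $\eta\ge2$ be fixed, let $n$ be the number of sets, and allow polynomially many oracle queries. With value queries, the optimal ratio for XOS costs is $(1\pm o(1))\,\eta\ln n$. When demand queries are added, the optimal ratio for both classes is $(1\pm o(1))\ln n/\ln\frac{\eta}{\eta-1}$. For vertex cover these thresholds are $2\ln n$ and $\log_2 n$. The lower bounds hold for randomized algorithms, and deterministic polynomial time algorithms attain them. For subadditive costs with value queries alone, the optimal ratio lies between $\Omega(\sqrt{n/\ln n})$ and $\mathrm O(\sqrt n)$.

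## 1. Introduction

Let $N=\{1,\dots,n\}$, and let $\rho:2^N\to\mathbf R_+$ be monotone with $\rho(\emptyset)=0$. The function $\rho$ is *subadditive* if $\rho(X\cup Y)\le\rho(X)+\rho(Y)$ for all $X,Y\subseteq N$. It is *XOS* if it is the maximum of finitely many nonnegative additive functions. An XOS cost thus describes the worst case over a family of linear cost scenarios. Every monotone submodular function is XOS, and every XOS function is subadditive [13].

Iwata and Nagano [12] studied covering problems with submodular costs given by a value oracle. They obtained the ratio 2 for vertex cover and, more generally, the maximum frequency $\eta$ for set cover. Goel, Karande, Tripathi, and Wang [9] proved that the ratio 2 is optimal in this model. What may still be improved is the hypothesis on the cost. The analysis of the simplest algorithm in [12], whose ratio is the number of elements, uses only subadditivity. The $\eta$-approximation algorithms, however, rely on the structure of the submodular polyhedron.

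For welfare maximization, the effect of dropping submodularity is well understood. With value queries, XOS valuations force a polynomial loss [14]. With demand queries, even subadditive valuations admit a constant ratio [8]. We show that covering behaves differently in both respects.

**Set Cover with Cost $\rho$:**

We are given subsets $S_1,\dots,S_n$ of a set $U$ with $k$ elements. Each $N_u=\{i\mid u\in S_i\}$ satisfies $1\le|N_u|\le\eta$. A *cover* is a set $X\subseteq N$ that meets every $N_u$. We seek a cover of minimum cost $\rho(X)$, and denote this minimum by $\mathrm{OPT}$. Vertex cover on $n$ vertices is a special case with $\eta=2$.

**Oracles:**

A *value query* returns $\rho(X)$ for a given $X$. A *demand query* takes prices $p\in\mathbf R_+^N$ and returns a set $X$ maximizing $\rho(X)-\sum_{i\in X}p(i)$.

For fixed $\eta\ge 2$ and polynomially many queries, we obtain the following bounds on the optimal ratio.

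| Monotone cost | Value queries | Value and demand queries |
|---|---|---|
| XOS | $(1\pm o(1))\,\eta\ln n$ | $(1\pm o(1))\ln n/\ln\frac{\eta}{\eta-1}$ |
| Subadditive | $\Omega(\sqrt{n/\ln n})$ and $\mathrm O(\sqrt n)$ | $(1\pm o(1))\ln n/\ln\frac{\eta}{\eta-1}$ |

Thus no constant ratio is possible for XOS costs, even with demand queries. On the other hand, value queries alone lose only a factor of $\ln n$ against the submodular guarantee. The lower bounds need no complexity assumption, and for $\eta=2$ they hold for vertex cover on a perfect matching. We leave open the gap of $\sqrt{\ln n}$ in the lower left entry.

Our construction also compares the standard oracles for XOS functions. A *clause oracle* [5] returns an additive function that is dominated by $\rho$ and agrees with it on a given set. We show that polynomially many value and demand queries cannot approximate this oracle within $(1-\zeta)\ln n$ for any fixed $\zeta>0$, whereas value queries achieve $1+\ln n$.

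Our lower bounds hide a random cover, following Goemans *et al.* [10], Svitkina and Fleischer [17], and [9, 12]. The new point is that XOS functions let the gap accumulate over all scales of $|X|$. Demand query lower bounds for XOS maximization appear in Badanidiyuru, Dobzinski, and Oren [1].

Our algorithms combine the rounding of Hochbaum [11] with the round-or-cut method of Carr *et al.* [3]. Dobzinski [4] and Bhawalkar and Roughgarden [2] gave logarithmic additive approximations of subadditive functions. Those of [4] are computable by demand queries, and would already give the order $\mathrm O(\log n)$ in the right column through Corollary 2. The optimal constant requires a different cut. Subadditive costs have also been studied for load balancing by Nagano and Kishimoto [15]. We know of no earlier superconstant lower bound for vertex cover with XOS costs.

Section 2 sets up the tools common to all the bounds. Section 3 treats XOS costs with value queries, Section 4 treats demand queries, and Section 5 treats subadditive costs with value queries.

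## 2. Supporting Vectors, Rounding, and Random Covers

Throughout, $\eta\ge2$ is fixed and asymptotic notation refers to $n\to\infty$. For running times, we assume that the values of $\rho$ are rationals of polynomial encoding length. A randomized algorithm *has ratio* $\gamma$ if, on every instance, it returns a cover of cost at most $\gamma\,\mathrm{OPT}$ with probability at least $1/2$. Ties in demand queries are broken by an arbitrary fixed ordering of $2^N$.

Write $z(X)=\sum_{i\in X}z(i)$, let $\chi_X$ be the characteristic vector of $X$, and put
$$\mathrm P(\rho)=\{z\in\mathbf R_+^N\mid z(Y)\le\rho(Y)\ \text{ for all }Y\subseteq N\}.$$
A vector $z\in\mathrm P(\rho)$ is *$\kappa$-supporting* for $X$ if $z(X)\ge\rho(X)/\kappa$. The function $\rho$ is XOS exactly when every set has a 1-supporting vector.

### 2.1 A rounding algorithm

Put $\tau=(1-1/n)/\eta$, and let $B>0$. Call $X$ *$B$-light* if $\rho(\{i\})\le B$ for all $i\in X$. A *$B$-cut* for $X$ is a nonzero vector $w\in\mathbf R_+^N$ that vanishes outside $X$ and satisfies
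$$w(R)\le\tau\,w(X)\qquad\text{for every }R\subseteq N\text{ with }\rho(R)\le B .$$

**Lemma 1.** *Let $\rho$ be monotone and subadditive. Suppose that a $B$-cut can be computed in polynomial time for every $B>0$ and every $B$-light $X$ with $\rho(X)>\gamma B$. Then a cover of cost at most $(1+1/n)\gamma\,\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Let $m=\max_u\min_{i\in N_u}\rho(\{i\})$. Then $m\le\mathrm{OPT}$, and $\{i\mid\rho(\{i\})\le m\}$ is a cover of cost at most $nm$. We may therefore assume $m>0$. We try all values $B=m(1+1/n)^j\le2nm$ with $j\ge0$. One of them lies between $\mathrm{OPT}$ and $(1+1/n)\mathrm{OPT}$.

For each $B$, start from the polytope
$$K=\{x\in[0,1]^N\mid x(N_u)\ge1\ (u\in U),\ \ x(i)=0\text{ if }\rho(\{i\})>B\}.$$
While $K$ is nonempty, compute its point $x$ of minimum Euclidean norm by convex quadratic programming. The set $X=\{i\mid x(i)\ge1/\eta\}$ is a $B$-light cover. If $\rho(X)\le\gamma B$, record $X$ and stop. Otherwise compute a $B$-cut $w$ for $X$, and intersect $K$ with the halfspace $\{y\mid\langle w,y\rangle\le\tau w(X)\}$.

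Let $x'$ be the next minimum norm point. Since $\langle w,x\rangle\ge w(X)/\eta$ and $\|w\|\le w(X)$, we have $\|x'-x\|\ge1/(n\eta)$. The optimality of $x$ gives $\langle x,x'-x\rangle\ge0$, and hence
$$\|x'\|^2\ge\|x\|^2+1/(n\eta)^2 .$$
So there are at most $n^3\eta^2+1$ rounds.

If $B\ge\mathrm{OPT}$, the characteristic vector of an optimal cover never leaves $K$, so a cover is recorded. We return the cheapest recorded cover. □

If $\rho(X)>\kappa B/\tau$, then the restriction to $X$ of a $\kappa$-supporting vector for $X$ is a $B$-cut. This gives the following.

**Corollary 2.** *If $\kappa$-supporting vectors of a monotone subadditive cost can be computed in polynomial time, then the ratio $(1+o(1))\kappa\eta$ is achievable in polynomial time.*

In particular, a clause oracle yields the ratio $\eta+o(1)$ for XOS costs.

### 2.2 A random cover

All the lower bounds use the same set system. Let $n=k\eta$, and let the sets $N_u$ partition $N$ into $k$ groups of size $\eta$. Every cover has at least $k$ members.

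Choose a cover $R$ by taking one member of each group, uniformly and independently. Given a parameter $L\ge3$, call $X\subseteq N$ *typical* if
$$\Bigl|\,|X\cap R|-|X|/\eta\,\Bigr|\le\sqrt{L|X|}.$$
For fixed $X$, the number $|X\cap R|$ is a sum of at most $|X|$ independent indicators, with mean $|X|/\eta$. By Hoeffding's inequality, $X$ fails to be typical with probability at most $2e^{-2L}$.

**Lemma 3.** *Let $\rho_0$ be a fixed function. For each $R$, let $\rho_R$ agree with $\rho_0$ on all typical sets. Consider a randomized algorithm that makes at most $e^L$ queries. These are value queries, but may also be demand queries if $\rho_R\le\rho_0$ for every $R$.*

*(i) With probability at least $1-2e^{-L}$ over $R$ and the random bits, the algorithm gives the same output on $\rho_R$ as on $\rho_0$.*

*(ii) Suppose that $\rho_R(R)\le B$ for every $R$, and $\rho_0(X)\ge M$ whenever $|X|\ge k$. Then the ratio of the algorithm on the functions $\rho_R$ is at least $M/B$.*

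*Proof.* Fix the random bits and run the algorithm on $\rho_0$. List the sets whose values it requests and the sets returned by its demand queries. This list does not depend on $R$, so all its members are typical with probability at least $1-2e^{-L}$.

In that event, every value query has the same answer for $\rho_R$. Now let $D$ be the answer to a demand query. Since $\rho_R\le\rho_0$ and $\rho_R(D)=\rho_0(D)$, the set $D$ is a maximizer for $\rho_R$, and every maximizer for $\rho_R$ is one for $\rho_0$. Thus $D$ is again the answer. This proves (i).

The output on $\rho_0$ is also typical, except with probability $2e^{-2L}$. Hence a cover of $\rho_R$-cost less than $M$ is returned with probability at most $4e^{-L}<1/2$. The same bound holds for some fixed $R$, which proves (ii). □

In the lower bounds below, $n$ is a sufficiently large multiple of $\eta$, and all functions are zero on the empty set.

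## 3. The XOS Cost Set Cover Problem

In this section, only value queries are allowed.

### 3.1 A peeling algorithm

Let $H_n=\sum_{j=1}^n1/j$. The comparison of marginal values with a supporting vector used below is known; see, e.g., [6].

**Lemma 4.** *For an XOS function, an $H_n$-supporting vector for any set $X$ can be computed with $\mathrm O(n^2)$ value queries.*

*Proof.* Let $s=|X|\ge1$ and $X_s=X$. For $j=s,\dots,1$, put
$$w_j(i)=\rho(X_j)-\rho(X_j\setminus\{i\})\qquad(i\in N).$$
Obtain $X_{j-1}$ by deleting a member of $X_j$ that minimizes $w_j$.

If $z$ is 1-supporting for $X_j$, then $w_j(i)\le z(X_j)-z(X_j\setminus\{i\})\le z(i)$. Thus $w_j\in\mathrm P(\rho)$. Moreover,
$$\rho(X)=\sum_{j=1}^s\min_{i\in X_j}w_j(i)\le\sum_{j=1}^s\frac{w_j(X)}{j}\le H_n\max_jw_j(X).$$
We return the vector $w_j$ that attains the maximum. □

Combining Lemma 4 with Corollary 2, we obtain the upper bound.

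**Theorem 5.** *For XOS costs, there is a deterministic polynomial time algorithm that uses value queries and has ratio $(1+o(1))\,\eta\ln n$.*

### 3.2 A matching lower bound

**Theorem 6.** *Fix $\delta\in(0,1)$. Every randomized algorithm for XOS costs that makes at most $\exp(n^\delta)$ value queries has ratio at least $(1-\delta-o(1))\,\eta\ln n$.*

Since $\delta$ may be arbitrarily small, the leading constant of Theorem 5 is optimal for polynomially many queries.

The idea is to make a typical set of size $s$ cost about $\ln s$. Its slightly smaller subsets force a supporting vector to put weight about $1/s$ on each member. This uses only one unit of weight, of which about $1/\eta$ falls on $R$. We show that all the remaining weight can be placed outside $R$.

Put
$$L=n^\delta,\qquad \varepsilon=\frac1{\ln n},\qquad\sigma=\frac{L}{\varepsilon^{10}},\qquad B=\frac{1/\eta+\varepsilon^5}{1-\varepsilon}+\varepsilon,$$
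and assume $\varepsilon\le1/6$. Let $\psi(t)=\ln(1+t/\sigma)$, and define $\rho_0(X)=\varepsilon+\psi(|X|)$ for $X\ne\emptyset$. Consider
$$Z_R=\{z\in\mathbf R_+^N\mid z(R)\le B,\ \ z(Y)\le\rho_0(Y)\text{ for all typical }Y\}.$$
Singletons are typical, so $Z_R$ is a polytope. Therefore
$$\rho_R(X)=\max\{z(X)\mid z\in Z_R\}$$
is an XOS function, and $\rho_R(R)\le B$.

**Lemma 7.** *Every typical set $X$ satisfies $\rho_R(X)=\rho_0(X)$.*

*Proof.* The inequality $\rho_R(X)\le\rho_0(X)$ holds by definition. For nonempty $X$, we construct $z\in Z_R$ with $z(X)=\rho_0(X)$.

Let $s=|X|$ and $a=|X\cap R|$. We have
$$\sqrt{Ls}=\varepsilon^5\sqrt{\sigma s}\le\varepsilon^5(s+\sigma),\tag{1}$$
and hence $a\le(1/\eta+\varepsilon^5)(s+\sigma)$. Put
$$\alpha=\min\Bigl\{\frac{\psi(s)}s,\ \frac1{(1-\varepsilon)(s+\sigma)}\Bigr\}.$$
Then $\alpha a+\varepsilon\le B$.

Suppose first that $\alpha=\psi(s)/s$, and take $z=(\alpha+\varepsilon/s)\chi_X$. Then $z(X)=\rho_0(X)$ and $z(R)\le B$. The concavity of $\psi$ gives $z(Y)\le\rho_0(Y)$ for every $Y$, as required.

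Suppose from now on that $\alpha<\psi(s)/s$. Since $\psi(s)/s\le1/\sigma$, we get $(1-\varepsilon)(s+\sigma)>\sigma$, that is, $s>\varepsilon(s+\sigma)$. By (1),
$$\sqrt{Ls}\le\varepsilon^4s.\tag{2}$$
In particular, $a\le s/2+\varepsilon^4s\le2s/3$. Define $\beta$ by $\alpha a+\beta(s-a)=\psi(s)$. Then
$$\alpha\le\beta\le3\psi(s)/s.\tag{3}$$
Let $z$ equal $\alpha+\varepsilon/s$ on $X\cap R$, equal $\beta+\varepsilon/s$ on $X\setminus R$, and vanish elsewhere. Again $z(X)=\rho_0(X)$ and $z(R)\le B$.

It remains to check $z(Y)\le\rho_0(Y)$ for a nonempty typical set $Y$. Let $s'=|Y|$ and $a'=|Y\cap R|$. If $s'\ge s$, then $z(Y)\le\rho_0(X)\le\rho_0(Y)$. Two cases remain.

(i) Suppose that $(1-\varepsilon)s\le s'<s$. On $[s',s]$, the derivative of $\psi$ is at most $1/(s'+\sigma)\le\alpha$. The set $Y$ misses at least $s-s'$ members of $X$, each of weight at least $\alpha$. Hence
$$z(Y)\le\rho_0(X)-\alpha(s-s')\le\rho_0(Y).$$

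(ii) Suppose that $s'<(1-\varepsilon)s$. By the definition of $\beta$,
$$z(Y)\le\alpha a'+\beta(s'-a')+\frac{\varepsilon s'}{s}=\frac{s'}s\rho_0(X)+(\beta-\alpha)\Bigl(\frac{as'}s-a'\Bigr).$$
Since $X$ and $Y$ are typical,
$$\frac{as'}s-a'\le\frac{s'}s\sqrt{Ls}+\sqrt{Ls'}\le2\sqrt{Ls}.$$
Using (2), (3), and $\psi(s)\le\ln n=1/\varepsilon$, we obtain
$$z(Y)\le\frac{s'}s\rho_0(X)+6\varepsilon^3 .$$
On the other hand, the concavity of $\psi$ gives
$$\rho_0(Y)\ge\varepsilon+\frac{s'}s\psi(s)=\frac{s'}s\rho_0(X)+\varepsilon\Bigl(1-\frac{s'}s\Bigr)\ge\frac{s'}s\rho_0(X)+\varepsilon^2 .$$
As $6\varepsilon^3\le\varepsilon^2$, we conclude that $z(Y)\le\rho_0(Y)$. □

*Proof of Theorem 6.* We have $B=1/\eta+o(1)$. Every set with at least $k$ members has $\rho_0$-cost at least $\ln(k/\sigma)=(1-\delta-o(1))\ln n$. The theorem follows from Lemmas 3 and 7. □

## 4. The Set Cover Problem with Demand Queries

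In this section, both value and demand queries are allowed. The algorithm handles all monotone subadditive costs, and the lower bound holds already for XOS costs.

### 4.1 A concave envelope algorithm

**Theorem 8.** *For monotone subadditive costs, there is a deterministic polynomial time algorithm that uses value and demand queries and has ratio $(1+o(1))\ln n/\ln\frac\eta{\eta-1}$.*

*Proof.* Let $J$ be the least integer with $(1-\tau)^Jn\le1$. By Lemma 1, it suffices to find a $B$-cut for a $B$-light set $X$ with $\rho(X)>(J+1)B$.

Let $s=|X|$. Let $g$ be the least concave function on $[0,s]$ such that $g(|Y|)\ge\rho(Y)$ for all $Y\subseteq X$. It is piecewise linear and nondecreasing, with $g(0)=0$ and $g(s)=\rho(X)$. Subadditivity gives $g(t)\le Bt$.

We compute $g$ by the parametric method of Eisner and Severance [7]. Maintain a list of sets $D\subseteq X$ with $\rho(D)=g(|D|)$, ordered by size and starting with $\emptyset$ and $X$. For two consecutive sets in the list, make a demand query. The price on $X$ is the slope of the chord between the two corresponding points, and the price outside $X$ exceeds $\rho(N)$.

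If the answer lies on the line through this chord, then $g$ coincides with the chord. Otherwise the answer is a new set $D$, of strictly intermediate size, with $\rho(D)=g(|D|)$. After $\mathrm O(n)$ queries, $g$ is linear between the sizes of consecutive listed sets.

Put $h(t)=g(t)-g((1-\tau)t)$. If $h\le B$ on $[0,s]$, then
$$\rho(X)=g(s)\le JB+g((1-\tau)^Js)\le(J+1)B,$$
a contradiction. Moreover, $h$ is convex on every interval on which $g$ is linear. Hence $h(|D|)>B$ for some listed set $D$, which is nonempty because $h(0)=0$.

Let $\rho(R)\le B$. Then
$$g(|D\setminus R|)\ge\rho(D\setminus R)\ge\rho(D)-B>g((1-\tau)|D|).$$
It follows that $|D\cap R|<\tau|D|$. Thus $\chi_D$ is a $B$-cut for $X$. □

### 4.2 A matching lower bound

**Theorem 9.** *Fix $\delta\in(0,1)$. Every randomized algorithm for XOS costs that makes at most $\exp(n^\delta)$ value and demand queries has ratio at least $(1-\delta-o(1))\ln n/\ln\frac\eta{\eta-1}$.*

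To withstand demand queries, we need $\rho_R\le\rho_0$ on all sets. Keep $L=n^\delta$ and $\varepsilon=1/\ln n$, and now put
$$\lambda=(1+\varepsilon)\frac\eta{\eta-1},\qquad\sigma=\frac{4L}\varepsilon,\qquad\varphi(t)=1+\log_\lambda\Bigl(1+\frac{\varepsilon t}\sigma\Bigr).$$
The function $\varphi$ is concave and increasing, with $\varphi(0)=1$. Since $1+\varepsilon\le\lambda$, it satisfies
$$\varphi(\lambda t+\sigma)\le\varphi(t)+1\qquad(t\ge0).\tag{4}$$
For nonempty $X$, define
$$\rho_0(X)=\varphi(|X|),\qquad\rho_R(X)=\varphi\bigl(\min\{|X|,\ \lambda|X\setminus R|+\sigma\}\bigr).$$
Both functions are monotone, and $\rho_R\le\rho_0$.

**Lemma 10.** *The function $\rho_R$ is XOS, and it agrees with $\rho_0$ on all typical sets.*

*Proof.* Let $X\neq\emptyset$, $a=|X\cap R|$, $b=|X\setminus R|$, and $s=a+b$. If $X$ is typical, then $\lambda\le4$ gives
$$\lambda b\ge s+\varepsilon s-\lambda\sqrt{Ls}\ge s-\frac{\lambda^2L}{4\varepsilon}\ge s-\sigma .$$
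Hence $\rho_R(X)=\rho_0(X)$.

We next construct a 1-supporting vector $z$ for an arbitrary nonempty $X$. It will vanish outside $X$, so by monotonicity it suffices to check $z(Y)\le\rho_R(Y)$ for nonempty $Y\subseteq X$. The function
$$\Psi(u,v)=\varphi\bigl(\min\{ua+vb,\ \lambda vb+\sigma\}\bigr)$$
is concave and at least 1 on $[0,1]^2$. If $|Y\cap R|=ua$ and $|Y\setminus R|=vb$, then $\rho_R(Y)=\Psi(u,v)$.

If $a=0$ or $b=0$, spread the weight $\rho_R(X)$ uniformly over $X$. For $t=|Y|/s$, concavity gives $z(Y)=t\,\Psi(1,1)\le\Psi(t,t)=\rho_R(Y)$.

Otherwise, put $A=\rho_R(X)-\varphi(b)$. By (4), we have $0\le A\le1$. Spread the weight $A$ uniformly over $X\cap R$, and the weight $\varphi(b)$ uniformly over $X\setminus R$. Then
$$z(Y)=Au+\varphi(b)v .$$
This linear function equals $\Psi$ at $(0,1)$ and $(1,1)$. At $(0,0)$ and $(1,0)$ it is at most 1, and hence at most $\Psi$. By concavity, it is at most $\Psi$ on the whole square. □

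*Proof of Theorem 9.* We have
$$\rho_R(R)\le\varphi(\sigma)=1+\log_\lambda(1+\varepsilon)=1+o(1).$$
Every set with at least $k$ members has $\rho_0$-cost at least
$$\varphi(k)\ge\log_\lambda\frac{\varepsilon^2k}{4L}=(1-\delta-o(1))\frac{\ln n}{\ln\frac\eta{\eta-1}}.\tag{5}$$
The theorem follows from Lemmas 3 and 10. □

### 4.3 Simulation of a clause oracle

The same functions show that Lemma 4 is asymptotically optimal, even when demand queries are available.

**Theorem 11.** *Fix $\zeta\in(0,1)$. No randomized algorithm with polynomially many value and demand queries finds, for every XOS function and with probability at least $1/2$, a $((1-\zeta)\ln n)$-supporting vector for $N$.*

*Proof.* Take $\delta=\zeta/2$, and fix $\eta$ so large that
$$\frac{(1-\delta)(\eta-1)}{1-\zeta}>\eta+3 .$$
Use the functions of §4.2. The set $N$ is always typical, so $\rho_R(N)=\varphi(n)$. By (5) and $\ln\frac\eta{\eta-1}\le\frac1{\eta-1}$, for large $n$ any correct output $z$ on $\rho_R$ satisfies
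$$z\in\mathrm P(\rho_0),\qquad z(N)\ge\eta+3,\qquad z(R)\le\varphi(\sigma)=1+o(1).$$

By Lemma 3(i), with probability $1-o(1)$ the output equals the output on $\rho_0$, which is independent of $R$. It therefore suffices to show that a fixed $z$ with the first two properties has the third with probability $o(1)$, uniformly in $z$.

The $\lfloor\sigma\rfloor$ largest entries of $z$ sum to at most $\varphi(\sigma)\le2$. Replace them by zero to obtain $z'$. Then $z'(N)\ge\eta+1$, and every entry of $z'$ is at most $2/\lfloor\sigma\rfloor$. Thus $z'(R)$ has mean $\mu\ge1+1/\eta$ and variance at most $2\mu/\lfloor\sigma\rfloor$. By Chebyshev's inequality, the probability that $z'(R)\le\varphi(\sigma)$ is $\mathrm O(1/\sigma)=o(1)$. Since $z\ge z'$, this completes the proof. □

## 5. The Subadditive Cost Set Cover Problem

We finally consider subadditive costs with value queries alone. Here the optimal ratio is polynomial in $n$.

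**Theorem 12.** *For monotone subadditive costs, there is a randomized polynomial time algorithm that uses value queries and has ratio $\mathrm O(\sqrt n)$.*

*Proof.* Let $X$ be $B$-light. For $i\in X$, let $\bar w(i)$ be the expected marginal cost of $i$ in a uniformly random ordering of $X$, that is, its Shapley value. Put $\bar w=0$ outside $X$.

Let $Y_\theta$ contain each member of $X$ independently with probability $\theta$. Generating the ordering by independent uniform arrival times gives the formula of Owen [16]:
$$\bar w(i)=\int_0^1\mathbf E\bigl[\rho(Y_\theta\cup\{i\})-\rho(Y_\theta\setminus\{i\})\bigr]\,d\theta .$$
The integrand is the covariance of $\rho(Y_\theta)$ with the indicator of $i\in Y_\theta$, divided by $\theta(1-\theta)$. Hence, for any $R\subseteq N$,
$$\bar w(R)=\int_0^1\frac{\operatorname{Cov}\bigl(\rho(Y_\theta),\,|Y_\theta\cap R|\bigr)}{\theta(1-\theta)}\,d\theta .$$

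Suppose that $\rho(R)\le B$. Since $\rho(Y_\theta\setminus R)$ is independent of $|Y_\theta\cap R|$, we may replace $\rho(Y_\theta)$ in the covariance by $\rho(Y_\theta)-\rho(Y_\theta\setminus R)$. This difference lies in $[0,B]$, so its standard deviation is at most $B/2$. The Cauchy–Schwarz inequality gives
$$\bar w(R)\le\frac{B\sqrt n}2\int_0^1\frac{d\theta}{\sqrt{\theta(1-\theta)}}=\frac\pi2B\sqrt n .$$

Let $w$ be the average of the marginal cost vectors of $n^4$ independent random orderings. Then $w\ge0$ and $w(X)=\rho(X)$. All marginal costs lie in $[0,B]$. By Hoeffding's inequality, every coordinate of $w$ is within $B/n$ of $\bar w$, except with probability $2ne^{-2n^2}$.

Outside this exceptional event, $w$ is a $B$-cut whenever $\rho(X)>\lceil2\sqrt n+1\rceil B/\tau$. The theorem follows from Lemma 1 and a union bound over its polynomially many rounds. □

**Theorem 13.** *Fix $c>0$. Every randomized algorithm for monotone subadditive costs that makes at most $n^c$ value queries has ratio at least $\frac18\sqrt{n/(c\eta\ln n)}$.*

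*Proof.* Let $L=c\ln n$, and put
$$h_0(X)=\sqrt{\frac{|X|}{4L}},\qquad h_R(X)=\sqrt{\frac{\eta}{\eta-1}\cdot\frac{|X\setminus R|}{4L}} .$$
For nonempty $X$, define $\rho_0(X)=3+h_0(X)$ and
$$\rho_R(X)=3+\operatorname{median}\{h_R(X)-1,\ h_0(X),\ h_R(X)+1\}.$$
A median of monotone functions is monotone, so $\rho_R$ is monotone. On nonempty sets, $h_R+2\le\rho_R\le h_R+4$. Since $h_R$ is subadditive, nonempty sets $X$ and $Y$ satisfy
$$\rho_R(X\cup Y)\le h_R(X)+h_R(Y)+4\le\rho_R(X)+\rho_R(Y).$$
Thus $\rho_R$ is subadditive.

Let $X$ be typical with $s=|X|\ge1$, and put $t=\frac\eta{\eta-1}|X\setminus R|$. Then $|t-s|\le2\sqrt{Ls}$, and so
$$|\sqrt t-\sqrt s|\le|t-s|/\sqrt s\le2\sqrt L .$$
Hence $|h_R(X)-h_0(X)|\le1$, which gives $\rho_R(X)=\rho_0(X)$.

Finally, $\rho_R(R)\le4$, whereas $\rho_0(X)\ge\sqrt{k/(4L)}$ whenever $|X|\ge k$. Lemma 3 completes the proof. □

## References

1) A. Badanidiyuru, S. Dobzinski, and S. Oren: Optimization with demand oracles. *Proceedings of ACM EC* (2012).
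2) K. Bhawalkar and T. Roughgarden: Welfare guarantees for combinatorial auctions with item bidding. *Proceedings of SODA* (2011).
3) R. D. Carr, L. Fleischer, V. J. Leung, and C. A. Phillips: Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of SODA* (2000).
4) S. Dobzinski: Two randomized mechanisms for combinatorial auctions. *Proceedings of APPROX* (2007).
5) S. Dobzinski, N. Nisan, and M. Schapira: Approximation algorithms for combinatorial auctions with complement-free bidders. *Math. Oper. Res.*, **35** (2010).
6) P. Dütting, T. Ezra, M. Feldman, and T. Kesselheim: Multi-agent contracts. *Proceedings of STOC* (2023).
7) M. J. Eisner and D. G. Severance: Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, **23** (1976).
8) U. Feige: On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.*, **39** (2009).
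9) G. Goel, C. Karande, P. Tripathi, and L. Wang: Approximability of combinatorial problems with multi-agent submodular cost functions. *Proceedings of FOCS* (2009).
10) M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni: Approximating submodular functions everywhere. *Proceedings of SODA* (2009).
11) D. S. Hochbaum: Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.*, **11** (1982).
12) S. Iwata and K. Nagano: Submodular cost set cover problem. *IPSJ SIG Technical Report*, 2009-AL-126, No. 3 (2009). See also: Submodular function minimization under covering constraints. *Proceedings of FOCS* (2009).
13) B. Lehmann, D. Lehmann, and N. Nisan: Combinatorial auctions with decreasing marginal utilities. *Games Econom. Behav.*, **55** (2006).
14) V. Mirrokni, M. Schapira, and J. Vondrák: Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *Proceedings of ACM EC* (2008).
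15) K. Nagano and A. Kishimoto: Subadditive load balancing. arXiv preprint (2019).
16) G. Owen: Multilinear extensions of games. *Management Science*, **18** (1972).
17) Z. Svitkina and L. Fleischer: Submodular approximation: sampling-based algorithms and lower bounds. *Proceedings of FOCS* (2008).
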